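# Inertial Shields for Fairness: Sharp Asymptotic Limits of Gentle Enforcement

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness shield overwrites some of a stream of binary decisions so that their running average stays near a target $\mu\in(0,1)$. The energy shields of Cano, Henzinger and Kueffner do this *gently*: the acceptance probability moves by at most $\Lambda/t$ at step $t$. Their guarantees have the same orders as those of independent sampling. We determine how far these guarantees can be improved by **any** shield that obeys the same speed limit, for i.i.d. decisions with known bias. Let $K=\sqrt{32\Lambda/27}/(\mu(1-\mu))$.

For *short-term safety*, consider the least burn-in after which the average stays within $\varepsilon$ of $\mu$ with probability $1-\delta$. As $\varepsilon\to0$, uniformly in $\delta\le1/2$, it equals $(1+o(1))K^{-1}\varepsilon^{-3/2}\ln\frac1{\delta\sqrt\varepsilon}$. Energy shields of bounded slope need order $\varepsilon^{-2}$ for small $\delta$.

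For *long-term liveness*, the best almost-sure error envelope is exactly $(\ln t/(3Kt))^{2/3}$, where energy shields have error $t^{-1/2+o(1)}$. This law extends to demographic parity between two groups with prescribed limiting acceptance rates.

Our lower bounds allow arbitrary memory. They are attained, constants included, by explicit **inertial shields**, which store one more number than an energy shield and have the same long-run cost.

## 1 Introduction

Loan approvals and ad placements are decided one at a time, and their fairness is judged on the accumulated record. A *fairness shield* [2] watches such a stream and overwrites some decisions to keep the record near a target. A deterministic shield can hold the running average within $1/t$ of the target [3], but it changes its behavior abruptly. Cano, Henzinger and Kueffner [1] proposed *energy shields* as a smooth alternative. These flip decisions at random, with a probability that depends smoothly on the running average.

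**Example 1.** A lender must approve half of its applicants. Under a deterministic shield, applicant number 10,000 may be rejected with certainty and the next one accepted with certainty. Under an energy shield, the acceptance probability is a function $f$ of the running average. If $|f'|\le1$, the chances of these two applicants differ by at most $10^{-4}$. How accurately can the lender meet its quota while giving applicants this guarantee?

***Abrupt vs. gentle shielding.*** We call a shield *$\Lambda$-gentle* if its acceptance probability changes by at most $\Lambda/t$ at step $t$. Every energy shield is gentle, with $\Lambda=\max|f'|$. The guarantees in [1] are a tail bound $2e^{-t\varepsilon^2/32}$ for tolerance $\varepsilon$ and an almost-sure error of at most $t^{-1/2+o(1)}$. Independent coin tosses have the same orders. One might expect these orders to be forced, since a gentle shield tosses almost the same coin for long stretches. We show that the right exponents are $3/2$ and $2/3$.

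***Energy vs. inertial shielding.*** The acceptance probability of an energy shield follows the average up and down, so most of its permitted movement cancels. An *inertial shield* computes a steep goal from the running average and moves its acceptance probability toward that goal as fast as gentleness allows. Its analysis uses an energy with a kinetic term as well as a potential term.

***Contributions.*** We fix $\Lambda$ and $\mu\in(0,1)$, and assume i.i.d. decisions with known bias.

- **Short term.** We prove a lower bound on the violation probability of every gentle shield. An inertial shield matches its exponent as the tolerance shrinks (Theorems 1 and 2). This determines the optimal burn-in up to a factor $1+o(1)$ (Corollary 3).
- **Long term.** We find the optimal almost-sure rate with its exact constant (Theorem 5). The optimal expected error has order $t^{-2/3}$, even if gentleness is required only on average (Theorem 7). Neither improvement raises the long-run intervention cost (Proposition 6).
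- **Group fairness.** The exact almost-sure rate extends to two groups with prescribed limiting acceptance rates (Theorem 8).

The main text gives the statements and the ideas. All proofs are in the appendix.

## 2 Related Work

The closest work is [1], whose setting and safety–liveness specification we use. It motivates energy shields by their smoothness and optimizes within a family of energy functions. It gives no lower bound for smooth shields in general. The earlier shields and enforcers of [2, 3] place no limit on how fast treatment may change. Our proofs do not rely on the theorems of these papers. Gentleness is a form of individual fairness over time, an idea developed by Gupta and Kamble [4] and, for revenue management, by Jaillet, Podimata and Zhou [5].

The process generated by an energy shield is a generalized urn in the sense of Hill, Lane and Sudderth [6]. Franchini [7] proved a large deviation principle for such urns. In clinical trials, rules of this kind are the adaptive biased coin designs of Wei [8]. They and their extensions satisfy central limit theorems and laws of the iterated logarithm at scale $t^{-1/2}$ [9]. Efron's coin [10] and the time-dependent rules of Zhang [11] balance better, using allocation functions that are discontinuous or become ever steeper. We know of no earlier bound, upper or lower, at scale $t^{-2/3}$ under a speed limit on the allocation probability.

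Feedback with bounded amplitude and rate is a standard subject in deterministic control; see [12]. The form of our energy, a potential plus a squared drift, is that of the stationary laws found by Bass, Burdzy, Chen and Hairer [13] for diffusions with inert drift. That work does not consider optimal control. Exponential tilting and exponential Lyapunov functions, our other tools, are classical.

## 3 Setting

***Decision process and shields.*** The decisions $X_1,X_2,\dots$ are i.i.d. $\mathrm{Bernoulli}(p)$, where $p\in(0,1)$ is known. At time $t$ a shield sees the history and $X_t$, and flips $X_t$ with a probability of its choice. Let $Y_t$ indicate a flip, let $Z_t$ be the released decision, and let $\mathcal F_t$ be the history up to time $t$. The *fairness value*, the *average cost* and the *bias* are

$$M_t=\frac1t\sum_{i\le t}Z_i,\qquad \nu_t=\frac1t\sum_{i\le t}Y_i,\qquad p_t=\mathbb P(Z_t=1\mid\mathcal F_{t-1}).$$

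***Fairness.*** Fix a target $\mu\in(0,1)$. *Limit fairness* means that $M_t\to\mu$ almost surely (a.s.). A *violation* of tolerance $\varepsilon$ occurs at time $t$ if $|M_t-\mu|>\varepsilon$. *Running fairness* after a burn-in $\tau\in\mathbb N$ fails with probability

$$\mathcal P_\varepsilon(\tau)=\mathbb P\big(\exists t\ge\tau:\ |M_t-\mu|>\varepsilon\big).$$

**Definition 1.** Let $\Lambda>0$. A shield is *$\Lambda$-gentle* if $|p_{t+1}-p_t|\le\Lambda/t$ a.s. for all $t\ge1$.

An energy shield has $p_1=p$ and $p_{t+1}=f(M_t)$, where $f:[0,1]\to[0,1]$ is continuously differentiable and takes the value $p$ at its pivot [1, Section 4]. It is tuned to $\mu$ by arranging $f(\mu)=\mu$. Since $|M_t-M_{t-1}|\le1/t$, it is $\Lambda$-gentle whenever $|f'|\le\Lambda$.

***Problem definition.*** We ask for the fastest convergence of $M_t$ among $\Lambda$-gentle shields, and for the optimal burn-in

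$$\tau^*(\varepsilon,\delta)=\min\{\tau:\ \text{some $\Lambda$-gentle shield has }\mathcal P_\varepsilon(\tau)\le\delta\}.$$

Throughout, constants may depend on $\mu$ and $\Lambda$, and

$$D_t=t(M_t-\mu),\qquad \sigma^2=\mu(1-\mu),\qquad K=\frac1{\sigma^2}\sqrt{\frac{32\Lambda}{27}}.$$

## 4 Inertial Shields

Write $\operatorname{clip}(x;a)=\max\{-a,\min\{a,x\}\}$ and $\bar w=\min\{\mu,1-\mu,\Lambda/2\}$. A *schedule* is a nonincreasing sequence $w_t\in(0,\bar w]$ such that $tw_t^3$ is nondecreasing.

**Definition 2.** The *inertial shield* with schedule $(w_t)$ starts from $p_1=p$. After step $t$ it sets

$$g_t=\mu-\operatorname{clip}\Big(\frac{\Lambda(M_t-\mu)}{w_t};\,w_t\Big),\qquad p_{t+1}=p_t+\operatorname{clip}\Big(g_t-p_t;\,\frac\Lambda t\Big).$$

If $p_t\ge p$, it flips a decision $X_t=0$ with probability $(p_t-p)/(1-p)$. Otherwise it flips a decision $X_t=1$ with probability $(p-p_t)/p$. It makes no other flips.

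This shield has bias $p_t$ and is $\Lambda$-gentle. Besides $t$ and $M_t$, it stores only $p_t$.

***Scales.*** A schedule determines a braking time $T_t$, an energy scale $A_t$ and a tolerance $\varepsilon_t$:

$$T_t=\frac{tw_t}\Lambda,\qquad A_t=T_tw_t^2,\qquad \varepsilon_t=\frac{3w_t^2}{2\Lambda}.$$

They satisfy

$$t\varepsilon_t=\tfrac32T_tw_t,\qquad 2A_t/\sigma^2=Kt\varepsilon_t^{3/2}.\tag{1}$$

For a fixed tolerance $\varepsilon$ we use the constant schedule $w_\varepsilon=\sqrt{2\Lambda\varepsilon/3}$. It does not depend on $\tau$ or $\delta$, so synthesis requires no search.

**Example 2 (Ex. 1 cont.).** For $\mu=1/2$, $\Lambda=1$ and $\varepsilon=0.015$, we get $w_\varepsilon=0.1$. The goal $g_t$ falls linearly from $0.6$ to $0.4$ as $M_t$ rises from $0.49$ to $0.51$. The bias follows the goal in steps of at most $1/t$.

## 5 Short-term: Safety Guarantees

### 5.1 Matching bounds

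**Theorem 1 (Lower bound).** *For every $\gamma\in(0,1)$ there is $\rho>0$ such that, whenever $\varepsilon\le\rho$ and $\tau\varepsilon^{3/2}\ge1/\rho$, every $\Lambda$-gentle shield satisfies*

$$\mathcal P_\varepsilon(\tau)\ \ge\ 1-\exp\Big(-\rho\,\varepsilon^{-1/2}\,e^{-(1+\gamma)K\tau\varepsilon^{3/2}}\Big).$$

The shield may depend on $\varepsilon$ and $\tau$, use the whole history, and intervene at any cost.

**Theorem 2 (Upper bound).** *For every $\gamma\in(0,1)$ there is $\rho>0$ such that, whenever $\varepsilon\le\rho$ and $\tau\varepsilon^{3/2}\ge1/\rho$, the inertial shield with constant schedule $w_\varepsilon$ satisfies*

$$\mathcal P_\varepsilon(\tau)\ \le\ \varepsilon^{-1/2}\,e^{-(1-\gamma)K\tau\varepsilon^{3/2}}.$$

**Corollary 3 (Optimal burn-in).** *As $\varepsilon\to0$, uniformly in $\delta\in(0,1/2]$,*

$$\tau^*(\varepsilon,\delta)=\frac{1+o(1)}{K\varepsilon^{3/2}}\,\ln\frac1{\delta\sqrt\varepsilon}.$$

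***Proof intuition.*** Near time $t$, extrapolate $D$ for $T$ steps at the current bias. By symmetry, suppose the forecast is nonnegative. A gentle shield can lower it by at most $\Lambda T^2/(2t)$, so noise exceeding $t\varepsilon+\Lambda T^2/(2t)$ forces a violation. The Gaussian cost of this noise is

$$\frac{\big(t\varepsilon+\Lambda T^2/(2t)\big)^2}{2\sigma^2T}.$$

The minimum is $Kt\varepsilon^{3/2}$, attained at $T=tw_\varepsilon/\Lambda$. An interval of length proportional to $\tau$ contains on the order of $\varepsilon^{-1/2}$ such windows.

This argument lets the shield brake at full speed against a threat whose direction it knows. A real shield must guard both sides, and braking builds up a bias that the noise can then exploit in the opposite direction. Theorem 2 says that this conflict costs nothing to leading order. With $v=p_{t+1}-\mu$, its proof uses a smoothed version of the energy

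$$H=2w\,|D+Tv|+Tv^2.$$

The inertial shield minimizes the smoothed energy greedily, and a violation requires energy at least $2A_t$. We show that $e^{\beta H}$ has bounded expectation for $\beta$ just below $1/\sigma^2$. By (1), this gives the exponent of the lower bound.

### 5.2 Comparison with energy shields

The gain over [1] cannot be obtained by analyzing energy shields more carefully. We record a routine change-of-measure bound for comparison.

**Proposition 4.** *There are $C,\rho>0$ such that every energy shield with $f(\mu)=\mu$ and $|f'|\le\Lambda$ has $\mathcal P_\varepsilon(\tau)\ge e^{-C(1+\tau\varepsilon^2)}$ for all $\varepsilon\le\rho$ and all $\tau$.*

For $\delta\le e^{-2C}$, these shields therefore need a burn-in of at least $\varepsilon^{-2}\ln(1/\delta)/(2C)$.

## 6 Long-term: Liveness Guarantees

***Main result.*** A shrinking schedule turns the short-term bounds into an exact rate of convergence.

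**Theorem 5.** *Every $\Lambda$-gentle shield satisfies*

$$\limsup_{t\to\infty}\Big(\frac t{\ln t}\Big)^{2/3}|M_t-\mu|\ \ge\ (3K)^{-2/3}=\Big(\frac{3\sigma^4}{32\Lambda}\Big)^{1/3}\qquad\text{a.s.}\tag{2}$$

*Equality holds a.s. for the inertial shield with schedule*

$$w_t=\min\Big\{\bar w,\ \Big(\frac{\Lambda\sigma^2\ln(t+1)}{6t}\Big)^{1/3}\Big\}.\tag{3}$$

***Proof intuition.*** There are $t^{1/3+o(1)}$ braking windows between $t$ and $2t$. Violations of the tolerance $\varepsilon_t$ therefore stop recurring when $Kt\varepsilon_t^{3/2}$ passes $\frac13\ln t$.

***Cost.*** Any shield with limit fairness has $\liminf\nu_t\ge|p-\mu|$ a.s., because $\nu_t\ge|M_t-\frac1t\sum_{i\le t}X_i|$. Energy shields attain this cost [1, Section 6], and so do inertial shields.

**Proposition 6.** *There is $\rho_0>0$ with the following property. If a schedule has $w_t\le\rho_0$ and $tw_t^3\ge1/\rho_0$ for some $t$, then its inertial shield satisfies $M_t\to\mu$ and $\nu_t\to|p-\mu|$ a.s., and $\mathbb E|M_t-\mu|=O(w_t^2)$.*

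This covers schedule (3) and all sufficiently small constant schedules.

***Gentleness on average.*** The exponent $2/3$ persists if the shield may make occasional large moves.

**Theorem 7.** *If a shield satisfies limit fairness and $\mathbb E|p_{t+1}-p_t|\le\Lambda/t$ for all $t$, then $\liminf_t t^{2/3}\,\mathbb E|M_t-\mu|>0$. For every sufficiently large constant $W$, the inertial shield with $w_t=\min\{\bar w,Wt^{-1/3}\}$ has $\mathbb E|M_t-\mu|=O(t^{-2/3})$.*

## 7 Inertial Shields for Group Fairness

***Two-group setting.*** As in [1, Section 7], individuals arrive independently. Individual $t$ belongs to group $G_t=g\in\{1,2\}$ with probability $\alpha_g\in(0,1)$. The decision maker accepts members of group $g$ with probability $p^{(g)}\in(0,1)$. The shield knows these parameters and sees $G_t$.

Let $M_t^{(g)}$ be the empirical acceptance rate of group $g$ after shielding. The fairness value is the demographic parity gap $M_t=M_t^{(1)}-M_t^{(2)}$. The group biases are $p_t^{(g)}=\mathbb P(Z_t=1\mid\mathcal F_{t-1},G_t=g)$. We call the shield $\Lambda$-gentle if

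$$|p_{t+1}^{(1)}-p_t^{(1)}|+|p_{t+1}^{(2)}-p_t^{(2)}|\le\Lambda/t\qquad\text{a.s. for all }t.$$

Rejecting everyone gives perfect parity, so a lower bound must take the group acceptance rates into account.

**Theorem 8 (Two-group analogue of Theorem 5).** *Fix $\mu_1,\mu_2\in(0,1)$, and redefine*

$$\mu=\mu_1-\mu_2,\qquad \sigma^2=\frac{\mu_1(1-\mu_1)}{\alpha_1}+\frac{\mu_2(1-\mu_2)}{\alpha_2},$$

*with $K$ changed accordingly. Every $\Lambda$-gentle shield with $M_t^{(g)}\to\mu_g$ a.s. for both groups satisfies (2). Some such shield attains equality a.s. and has $\nu_t\to\sum_g\alpha_g|p^{(g)}-\mu_g|$ a.s.*

## 8 Discussion

***What gentleness measures.*** Definition 1 is our formalization of the smoothness that motivates [1]. It bounds the worst-case difference in treatment between nearby individuals, and inertial and energy shields give the same bound. Their typical behavior differs: an inertial shield may move its bias in one direction for many consecutive steps.

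***The price of gentleness.*** By Corollary 3, for small tolerances, halving the burn-in requires a speed limit four times as large. By Theorem 5, halving the long-run error requires one eight times as large. Additional memory or additional interventions cannot improve either trade-off.

***Scope.*** The constant $K$ is exact in the limit of small tolerance. We do not determine the optimal exponent for a fixed large tolerance, and we have not evaluated the thresholds $\rho$ numerically. The constructions use known, fixed decision probabilities. For two groups we determine only the almost-sure rate.

## 9 Conclusion

Under the speed limit that energy shields obey, the best possible burn-in scales as $\varepsilon^{-3/2}$ and the best possible error as $t^{-2/3}$, up to the logarithms identified above. A clipped linear goal followed by a rate limiter attains both, with the optimal leading constants. It remains open whether these constants can be attained when the decision probabilities are unknown, and what they become for more than two groups.

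## Appendix A: Detailed Proofs

The letters $C$ and $c$ denote positive constants that may change from line to line. They never depend on $t$, $\tau$, $\varepsilon$ or $\delta$.

### A.1 Short-term guarantees: lower bounds

**Lemma A.1 (One window).** *Given $\sigma^2,B>0$ and $\theta\in(0,1)$, there is $\rho_1\in(0,1)$ such that the following holds for all $T\in\mathbb N$ and $0<w\le\rho_1$ with $Tw^2\ge1/\rho_1$. Let $I_1,\dots,I_T$ be adapted to a filtration $(\mathcal G_i)$, with $|I_i|\le B$. Suppose that the means $m_i=\mathbb E[I_i\mid\mathcal G_{i-1}]$ satisfy $|m_{i+1}-m_i|\le w/T$, and that the conditional variances $s_i^2$ satisfy $|s_i^2-\sigma^2|\le\rho_1$. Then for every $\mathcal G_0$-measurable $d$,*

$$\mathbb P\Big(\Big|d+\sum_{i\le T}I_i\Big|>\tfrac32Tw\ \Big|\ \mathcal G_0\Big)\ge\exp\big(-2(1+\theta)Tw^2/\sigma^2\big).$$

*Proof.* Condition on $\mathcal G_0$. After changing all signs if necessary, $d+Tm_1\ge0$, and so $d+\sum m_i\ge-Tw/2$. Put $\xi_i=I_i-m_i$ and $S=\sum\xi_i$. It suffices to bound $\mathbb P(S>2Tw)$ from below.

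Let $\eta=\theta/20$ and $a=2(1+\eta)w/\sigma^2$. Define

$$\psi_i=\ln\mathbb E[e^{a\xi_i}\mid\mathcal G_{i-1}],\qquad \frac{d\mathbb Q}{d\mathbb P}=\exp\Big(aS-\sum_i\psi_i\Big).$$

Taylor expansion gives

$$\psi_i=\tfrac12a^2s_i^2+O(a^3),\qquad \mathbb E_{\mathbb Q}[\xi_i\mid\mathcal G_{i-1}]=as_i^2+O(a^2),$$

with constants depending only on $B$. For small $\rho_1$, therefore, $\psi_i\ge2w^2/\sigma^2$, and each conditional $\mathbb Q$-mean lies in $[(2+\eta)w,(2+3\eta)w]$.

The conditional $\mathbb Q$-variances are at most $B^2$. By Chebyshev's inequality, for small $\rho_1$,

$$\mathbb Q\big(2Tw<S<(2+4\eta)Tw\big)\ge1-\frac{B^2}{\eta^2Tw^2}\ge\frac12.$$

On this event,

$$\ln\frac{d\mathbb Q}{d\mathbb P}\le\big(4(1+\eta)(1+2\eta)-2\big)\frac{Tw^2}{\sigma^2}\le(2+\theta)\frac{Tw^2}{\sigma^2}.$$

Hence $\mathbb P(S>2Tw)\ge\frac12e^{-(2+\theta)Tw^2/\sigma^2}$. Finally, $\frac12\ge e^{-\theta Tw^2/\sigma^2}$ for small $\rho_1$. ∎

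**Proof of Theorem 1.** Choose $\theta>0$ with $(1+\theta)^7\le1+\gamma$, and take $\rho_1$ from Lemma A.1 with $B=1$. Set

$$T=\Big\lceil\frac{(1+\theta)\tau w_\varepsilon}\Lambda\Big\rceil,\qquad w=\frac{\Lambda T}\tau,\qquad n=\Big\lfloor\frac{\theta\tau}T\Big\rfloor,\qquad \pi=e^{-(1+\gamma)K\tau\varepsilon^{3/2}}.$$

If $\rho$ is small enough, then

$$(1+\theta)w_\varepsilon\le w\le(1+\theta)^2w_\varepsilon,\qquad w\le\frac{\rho_1}{10},\qquad Tw^2\ge\frac1{\rho_1},\qquad n\ge\frac{\rho}{\sqrt\varepsilon},\qquad \pi\le\frac12.$$

The two-sided bound on $w$ and (1) give

$$e^{-2(1+\theta)Tw^2/\sigma^2}\ge\pi,\qquad \tfrac32Tw\ge(1+\theta)\,t\varepsilon\quad\text{for all }t\le\tau+nT.\tag{4}$$

Consider a window starting at $s=\tau+jT$, where $0\le j<n$. Fix a history up to time $s$ with no violation at $s$. Put $I_i=Z_{s+i}-\mu$. Its conditional mean $m_i=p_{s+i}-\mu$ changes by at most $\Lambda/\tau=w/T$ per step.

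*Case $|m_1|\le\rho_1/2$.* All $|m_i|$ are at most $\rho_1$, so all conditional variances are within $\rho_1$ of $\sigma^2$. Apply Lemma A.1 with $d=D_s$. By (4), a violation occurs at $s+T$ with conditional probability at least $\pi$.

*Case $|m_1|>\rho_1/2$.* Now $|\sum m_i|\ge T(\rho_1/2-w)\ge4Tw$. By Chebyshev's inequality, $|D_{s+T}-D_s|>3Tw$ with conditional probability at least $1-1/(4Tw^2)\ge\pi$. Since $|D_s|\le s\varepsilon\le\frac32Tw$, this again gives a violation at $s+T$.

Multiplying over the windows, $1-\mathcal P_\varepsilon(\tau)\le(1-\pi)^n\le e^{-n\pi}$. ∎

**Proof of Proposition 4.** Let $n=\max\{\tau,\lceil\varepsilon^{-2}\rceil\}$, and let $F$ be the event of a violation in $[n,2n]$. Define a law $\mathbb Q$ of the released decisions as follows. If $n\le t<2n$ and no violation has occurred in $[n,t]$, then $Z_{t+1}$ has bias $\mu+4\varepsilon$. Otherwise it has bias $f(M_t)$.

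Outside $F$ we have $D_{2n}-D_n\le3n\varepsilon$. Chebyshev's inequality for $\mathrm{Bin}(n,\mu+4\varepsilon)$ gives $\mathbb Q(F)\ge3/4$.

At each modified step the two biases differ by at most $(4+\Lambda)\varepsilon$. At such a step, $f(M_t)(1-f(M_t))\ge\sigma^2/2$ if $\varepsilon$ is small. Hence

$$\mathbb E\big[(d\mathbb Q/d\mathbb P)^2\big]\le\big(1+2(4+\Lambda)^2\varepsilon^2/\sigma^2\big)^n.$$

By Cauchy–Schwarz, $9/16\le\mathbb P(F)e^{Cn\varepsilon^2}$. Since $n\varepsilon^2\le\tau\varepsilon^2+2$, the claim follows. ∎

### A.2 The energy of an inertial shield

We work in a slightly more general model that also covers two groups. Fix $\sigma^2,B,\Lambda>0$ and a schedule, which here only needs the upper bound $w_1\le\min\{1/2,\Lambda/2\}$. A *steered walk* is an adapted process $(D_t,v_t)$ with $D_0=0$, $|v_0|\le1$ and

$$D_{t+1}=D_t+v_t+\xi_{t+1},\qquad v_t=v_{t-1}+\operatorname{clip}\big(-\operatorname{clip}(D_t/T_t;w_t)-v_{t-1};\ \Lambda/t\big),$$

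where

$$\mathbb E[\xi_{t+1}\mid\mathcal F_t]=0,\qquad|\xi_{t+1}|\le B,\qquad\mathbb E[\xi_{t+1}^2\mid\mathcal F_t]\le\sigma^2+B|v_t|.$$

An inertial shield gives a steered walk with $v_t=p_{t+1}-\mu$ and $B=1$.

**Lemma A.2.** *We have $0\le T_{t+1}-T_t\le w_t/\Lambda$. Moreover, $|v_t|\le w_t$ for all $t\ge t_0:=\lceil e^{2/\Lambda}\rceil$.*

*Proof.* The sequence $tw_t=tw_t^3/w_t^2$ is nondecreasing, and $w_t$ is nonincreasing. This gives the first claim. With $w_0:=w_1$, it also gives $w_{t-1}-w_t\le w_{t-1}/t\le\Lambda/(2t)$.

The update either reaches a point of $[-w_t,w_t]$ or takes a full step toward it. Thus $|v_t|\le\max\{w_t,|v_{t-1}|-\Lambda/t\}$. The excess $x_t=(|v_t|-w_t)_+$ therefore satisfies $x_t\le(x_{t-1}-\Lambda/(2t))_+$. Since $x_0\le1$, it vanishes once $\frac\Lambda2\ln t\ge1$. ∎

Fix $\theta\in(0,1/4)$ and write $\bar\theta=1-\theta$. This parameter belongs to the analysis only; the walk does not depend on it. Define the *energy*

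$$\begin{aligned}H_t(D,v)&=\max_{|r|\le w_t}\big\{2r(D+\bar\theta T_tv)-\theta T_tr^2\big\}+\bar\theta T_tv^2\\&=\max_{|r|\le w_t}\big\{2rD-T_tr^2+\bar\theta T_t(v+r)^2\big\}.\end{aligned}\tag{5}$$

The maximizer is $r=\operatorname{clip}\big((D+\bar\theta T_tv)/(\theta T_t);w_t\big)$.

**Lemma A.3.** *For all $t\ge1$ and all $D,v$:*

- *(a) $H_t(D,v)\ge\bar\theta T_tv^2$ and $H_t(D,v)\ge2w_t|D|-A_t$.*
- *(b) $v_t$ minimizes $H_t(D_t,\cdot)$ over $[v_{t-1}-\Lambda/t,\,v_{t-1}+\Lambda/t]$.*
- *(c) The maximizer $r$ satisfies $T_t(r^2+v^2)\ge\min\{H_t(D,v),A_t\}$.*
- *(d) $H_{t+1}(D,v)\le H_t(D,v)+w_tv^2/(\theta\Lambda)$.*

*Proof.* (a) Take $r=0$ and $r=\pm w_t$ in the second line of (5).

(b) The function $h(r)=2rD-T_tr^2$ is maximized on $[-w_t,w_t]$ at $r_0=\operatorname{clip}(D/T_t;w_t)$. On that interval, $h(r)\le h(r_0)-T_t(r-r_0)^2$. Hence $H_t(D,-r_0)\le h(r_0)$, while $H_t(D,v)\ge h(r_0)$ for every $v$. So $-r_0$ is a global minimizer of the convex function $H_t(D,\cdot)$. On any interval, the point nearest to $-r_0$ is then a minimizer. For $D=D_t$ and the stated interval, that point is $v_t$.

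(c) If $|r|=w_t$, then $T_tr^2=A_t$. Otherwise $D+\bar\theta T_tv=\theta T_tr$, and so $H_t=\theta T_tr^2+\bar\theta T_tv^2$.

(d) The maximizer $r'$ at time $t+1$ is feasible at time $t$. Therefore

$$H_{t+1}-H_t\le(T_{t+1}-T_t)\big(2\bar\theta r'v-\theta r'^2+\bar\theta v^2\big)\le(T_{t+1}-T_t)\,v^2/\theta.$$

Now apply Lemma A.2. ∎

Put $\beta=(1-4\theta)/\sigma^2$ and $V_t=\exp(\beta H_t(D_t,v_t))$.

**Lemma A.4 (Drift).** *There are $\rho_2\in(0,1)$ and $C_2>0$, depending only on $\theta,\sigma,B,\Lambda$, with the following property. Call $t$ regular if $t\ge t_0$, $w_t\le\rho_2$ and $A_t\ge1/\rho_2$. At every regular time,*

$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le\Big(1-\frac1{T_t}\Big)V_t+\frac{C_2}{T_t}.$$

*Proof.* Drop the index $t$, write $\xi=\xi_{t+1}$ and $H=H_t(D,v)$, and let $r$ be the maximizer in (5). We have $|r|,|v|\le w\le1$ and $1\le A\le T\le t$.

*Step 1: a comparison move.* Let $u=-\Lambda/(t+1)$ if $r+v\ge0$, and $u=\Lambda/(t+1)$ otherwise. Then $T|u|=wt/(t+1)$. By Lemma A.3(b) and (d),

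$$H_{t+1}(D_{t+1},v_{t+1})\le H_t(D+v+\xi,\,v+u)+\frac{w(v+u)^2}{\theta\Lambda}.$$

The function $y\mapsto\max_{|r|\le w}(2ry-\theta Tr^2)$ has derivative $2\operatorname{clip}(y/(\theta T);w)$, which is $2/(\theta T)$-Lipschitz. Hence

$$H_t(D+v+\xi,v+u)\le H+2r(v+\xi)+2\bar\theta Tu(r+v)+\frac{(v+\xi+\bar\theta Tu)^2}{\theta T}+\bar\theta Tu^2.$$

The last two terms are at most $C/T$. Also $2\bar\theta Tu(r+v)\le-2\bar\theta w|r+v|+4w^2/t$. Altogether,

$$H_{t+1}(D_{t+1},v_{t+1})-H\le2r\xi+2rv-2\bar\theta w|r+v|+Cwv^2+C/T.\tag{6}$$

*Step 2: the noise.* Since $e^x\le1+x+\frac12x^2e^{|x|}$,

$$\ln\mathbb E[e^{2\beta r\xi}\mid\mathcal F_t]\le2\beta^2r^2e^{2\beta Bw}(\sigma^2+Bw)\le2\beta(1-4\theta)r^2+Cwr^2.$$

Combining this with (6),

$$\ln\mathbb E[V_{t+1}/V_t\mid\mathcal F_t]\le\beta G+Cw(r^2+v^2)+C/T,$$

where $G=2r(r+v)-8\theta r^2-2\bar\theta w|r+v|$.

*Step 3: the main term is negative.* Put $x=|r+v|\le2w$. Since $|r|\le w$, we have $2|r|x\le2(1-2\theta)wx+4\theta|r|x$. Hence

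$$G\le-\theta\big(2wx-4|r|x+8r^2\big)\le-\theta\big(x^2-4|r|x+8r^2\big)\le-\theta\big(\tfrac13x^2+2r^2\big)\le-\tfrac\theta6(r^2+v^2).$$

The third inequality is $\frac23(x-3|r|)^2\ge0$. The fourth uses $v^2\le2x^2+2r^2$.

*Step 4: conclusion.* For small $\rho_2$, the term $Cw(r^2+v^2)$ is at most $\frac{\beta\theta}{12}(r^2+v^2)$. By Lemma A.3(c), there is a constant $C_1$, independent of $\rho_2$, such that

$$\ln\mathbb E[V_{t+1}/V_t\mid\mathcal F_t]\le\frac1T\Big(C_1-\frac{\beta\theta}{12}\min\{H,A\}\Big).$$

Let $L=12(C_1+2)/(\beta\theta)$, and decrease $\rho_2$ so that $1/\rho_2\ge\max\{L,C_1,2\}$. If $H\ge L$, the conditional mean of $V_{t+1}/V_t$ is at most $e^{-2/T}\le1-1/T$. If $H<L$, it is at most $1+2C_1/T$, and $V_t\le e^{\beta L}$. The lemma follows with $C_2=(1+2C_1)e^{\beta L}$. ∎

Every time after a regular time is regular, because $w_t$ is nonincreasing and $A_t$ is nondecreasing.

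**Lemma A.5.** *Let $t_1$ be regular, let $\tau\ge t_1$, and let $z\ge1$. Then*

$$\mathbb EV_\tau\le C_2+\mathbb EV_{t_1}\cdot\exp\Big(-\sum_{t_1\le t<\tau}\frac1{T_t}\Big),\tag{7}$$

$$\mathbb P\big(\exists t\ge\tau:|D_t|>zt\varepsilon_t\big)\le e^{-\beta(3z-1)A_\tau}\,\mathbb EV_\tau+C_2\sum_{t\ge\tau}\frac{e^{-\beta(3z-1)A_t}}{T_t}.\tag{8}$$

*In particular, $\sup_t\mathbb EV_t<\infty$.*

*Proof.* Lemma A.4 gives $\mathbb EV_{t+1}-C_2\le(1-1/T_t)(\mathbb EV_t-C_2)$, which implies (7). Each $V_t$ is a bounded random variable, so the last claim follows.

For (8), put $b_t=e^{-\beta(3z-1)A_t}$, a nonincreasing sequence. We may assume that the series in (8) converges. By Lemma A.4,

$$U_t=b_tV_t+C_2\sum_{s\ge t}b_s/T_s$$

is a nonnegative supermartingale for $t\ge\tau$. If $|D_t|>zt\varepsilon_t=\frac32zT_tw_t$, then Lemma A.3(a) gives $H_t\ge(3z-1)A_t$, so $U_t\ge1$. The maximal inequality for nonnegative supermartingales gives (8). ∎

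### A.3 Short-term guarantees: upper bounds

**Proof of Theorem 2.** Take $\theta=\gamma/8$ and $w=w_\varepsilon$. By (1), $2\beta A_\tau=(1-\gamma/2)K\tau\varepsilon^{3/2}$. For small $\varepsilon$, the time $t_1=\lceil\Lambda/(\rho_2w^3)\rceil$ is regular. It satisfies $A_{t_1}\le C$ and $w^2t_1\le C/w$.

*The initial phase is forgotten.* By (5) and Lemma A.2,

$$H_{t_1}\le2w|D_{t_1}|+3A_{t_1},\qquad|D_{t_1}|\le t_0+wt_1+\Big|\sum_{i\le t_1}\xi_i\Big|.$$

Hoeffding's lemma gives $\mathbb E\exp(2\beta w|\sum_{i\le t_1}\xi_i|)\le2\exp(2\beta^2w^2t_1)$. Hence $\mathbb EV_{t_1}\le e^{C_3/w}$ for a constant $C_3$. On the other hand,

$$\sum_{t_1\le t<\tau}\frac1{T_t}\ge\frac\Lambda w\ln\frac\tau{t_1},\qquad\frac\tau{t_1}\ge c\,\tau\varepsilon^{3/2}\ge\frac c\rho.$$

For small $\rho$ the sum exceeds $C_3/w$, and (7) gives $\mathbb EV_\tau\le C_2+1$.

*The tail.* Since $A_t=tw^3/\Lambda$ is linear in $t$,

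$$\sum_{t\ge\tau}\frac{e^{-2\beta A_t}}{T_t}\le\frac{Ce^{-2\beta A_\tau}}{T_\tau w^3}=\frac{Ce^{-2\beta A_\tau}}{A_\tau w}\le\frac Cw\,e^{-2\beta A_\tau}.$$

Now (8) with $z=1$ gives $\mathcal P_\varepsilon(\tau)\le C\varepsilon^{-1/2}e^{-(1-\gamma/2)K\tau\varepsilon^{3/2}}$. For small $\rho$ we have $C\le e^{\gamma K\tau\varepsilon^{3/2}/2}$, which completes the proof. ∎

**Proof of Corollary 3.** Let $J=\ln(1/(\delta\sqrt\varepsilon))$. It tends to infinity as $\varepsilon\to0$, uniformly in $\delta$. Fix $\gamma\in(0,1)$, and let $\varepsilon$ be small.

For $\tau=\lceil J/((1-\gamma)K\varepsilon^{3/2})\rceil$, Theorem 2 gives $\mathcal P_\varepsilon(\tau)\le\varepsilon^{-1/2}e^{-J}=\delta$.

For $\tau=\lfloor(1-\gamma)J/((1+\gamma)K\varepsilon^{3/2})\rfloor$, Theorem 1 shows that every $\Lambda$-gentle shield has

$$\mathcal P_\varepsilon(\tau)\ge1-\exp(-\rho\delta e^{\gamma J})\ge1-e^{-2\delta}>\delta.$$

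The last step uses $\delta\le1/2$. Since $\mathcal P_\varepsilon$ is nonincreasing in $\tau$, all smaller burn-ins fail too. Let $\gamma\to0$. ∎

### A.4 Long-term guarantees

Every schedule has $T_t\ge w_1t^{2/3}/\Lambda$, because $tw_t^3\ge w_1^3$.

**Proof of Theorem 5.** *Lower bound.* Fix $0<a<1/(3K)$, and choose $\gamma\in(0,1)$ with $(1+\gamma)Ka<1/3$. Let $\Omega_\tau$ be the event that $|M_t-\mu|\le(a\ln t/t)^{2/3}$ for all $t\ge\tau$. Theorem 1 with $\varepsilon=(a\ln\tau/\tau)^{2/3}$ gives, for large $\tau$,

$$\mathbb P(\Omega_\tau)\le\exp\Big(-\rho\,(a\ln\tau)^{-1/3}\,\tau^{1/3-(1+\gamma)Ka}\Big)\longrightarrow0.\tag{9}$$

The events $\Omega_\tau$ increase with $\tau$, so they are all null. Thus the limit superior in (2) is at least $a^{2/3}$ a.s. Let $a\uparrow1/(3K)$ along a sequence.

*Upper bound.* Formula (3) defines a schedule, since $\ln(t+1)/t$ decreases and $\ln(t+1)$ increases. For large $t$,

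$$A_t=\frac{\sigma^2}6\ln(t+1),\qquad\varepsilon_t=\Big(\frac{\ln(t+1)}{3Kt}\Big)^{2/3}.$$

Fix $z>1$, and choose $\theta$ so that $\kappa=(1-4\theta)(3z-1)/6>1/3$. All large times are regular. The right side of (8) is

$$O\Big(\tau^{-\kappa}+\sum_{t\ge\tau}t^{-2/3-\kappa}\Big),$$

which tends to $0$. Hence $\limsup|D_t|/(t\varepsilon_t)\le z$ a.s. Let $z\downarrow1$ along a sequence. This argument applies to every steered walk with schedule (3). ∎

**Proof of Proposition 6.** Take $\theta=1/8$ and $\rho_0=\rho_2\min\{1,1/\Lambda\}$. All large times are then regular, so $\sup_t\mathbb EV_t<\infty$. By Markov's inequality and Borel–Cantelli, a.s. $\beta H_t\le2\ln t$ for all large $t$. Lemma A.3(a) gives $v_t^2=O(\ln t/T_t)\to0$, so $p_t\to\mu$.

We have $\mathbb E[Z_t\mid\mathcal F_{t-1}]=p_t$ and $\mathbb E[Y_t\mid\mathcal F_{t-1}]=|p_t-p|$. Both almost-sure limits now follow from the strong law for bounded martingale differences.

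Finally, $\mathbb EH_t$ is bounded. Lemma A.3(a) gives $\mathbb E|D_t|\le(\mathbb EH_t+A_t)/(2w_t)=O(tw_t^2)$. ∎

The remaining proofs use **Hardy's Tauberian theorem**: if a sequence in a normed space has $\|x_{t+1}-x_t\|\le\Lambda/t$ and its Cesàro means converge to $x$, then $x_t\to x$. Indeed, for each $\eta>0$, the average of $x_{t+1},\dots,x_{t+\lceil\eta t\rceil}$ tends to $x$ and is within $\Lambda\eta+o(1)$ of $x_t$.

**Proof of Theorem 7.** The upper bound is Proposition 6 with $W^3\ge1/\rho_0$.

For the lower bound, the Cesàro means of $(p_t)$ differ from $M_t$ by an average of bounded martingale differences. They therefore converge to $\mu$ in $L^1$. By Hardy's theorem, $p_t\to\mu$ in $L^1$.

Fix $a>0$. For large $t$, put $T=\lceil at^{2/3}\rceil$ and $s=t-T$. Write $D_t=d+S+R$, where

$$d=D_s+T(p_{s+1}-\mu),\qquad S=\sum_{s<i\le t}(Z_i-p_i),\qquad R=\sum_{s<i\le t}(p_i-p_{s+1}).$$

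By assumption, $\mathbb E|R|\le\Lambda T^2/(2s)$. Since $d$ is $\mathcal F_s$-measurable and $\mathbb E[S\mid\mathcal F_s]=0$,

$$\mathbb E\big[|d+S|\,\big|\,\mathcal F_s\big]\ge\max\big\{|d|,\ \mathbb E[|S|\mid\mathcal F_s]-|d|\big\}\ge\tfrac12\mathbb E\big[|S|\,\big|\,\mathcal F_s\big].$$

We have $\mathbb ES^2=(\sigma^2+o(1))T$, and $\mathbb ES^4\le CT^2$ by Azuma's inequality. Hölder's inequality gives

$$\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge c\sqrt T$$

for large $t$, with $c$ independent of $a$. Thus $\mathbb E|D_t|\ge\frac12\big(c\sqrt a-\Lambda a^2-o(1)\big)t^{1/3}$. The constant $c\sqrt a-\Lambda a^2$ is positive for small $a$. ∎

### A.5 Extension to group fairness

**Proof of Theorem 8.** Let $N_t^{(g)}$ count the arrivals from group $g$. By the law of the iterated logarithm, a.s. for all large $t$,

$$\big|t/N_t^{(g)}-1/\alpha_g\big|\le t^{-0.4}\qquad(g=1,2).\tag{10}$$

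Put $B=2/\min_g\alpha_g$. For $x_1,x_2\in[0,1]$, define

$$I_i(x_1,x_2)=\frac{\mathbf 1[G_i=1](Z_i-x_1)}{\alpha_1}-\frac{\mathbf 1[G_i=2](Z_i-x_2)}{\alpha_2}.$$

Its conditional mean is $(p_i^{(1)}-x_1)-(p_i^{(2)}-x_2)$. Its conditional variance is a continuous function of $(p_i^{(1)},p_i^{(2)},x_1,x_2)$ that equals $\sigma^2$ at $(\mu_1,\mu_2,\mu_1,\mu_2)$.

*Construction.* Let $D_t=\sum_{i\le t}I_i(\mu_1,\mu_2)$. Use the biases $p_{t+1}^{(1)}=\mu_1+v_t$ and $p_{t+1}^{(2)}=\mu_2$, realized within each group as in Definition 2. Here $v_0=0$, and $v_t$ follows the update of Section A.2 with schedule (3) and $\bar w=\min\{\mu_1,1-\mu_1,\Lambda/2\}$.

The next increment of $D_t$ has conditional mean $v_t$ and conditional second moment $\sigma^2+(1-2\mu_1)v_t/\alpha_1$. So $(D_t,v_t)$ is a steered walk, and the proof of Theorem 5 gives

$$\limsup_t\frac{|D_t|}{t^{1/3}(\ln t)^{2/3}}\le(3K)^{-2/3}\qquad\text{a.s.}$$

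Let $D_t^{(g)}=\sum_{i\le t}\mathbf 1[G_i=g](Z_i-\mu_g)$. This is a martingale with bounded increments plus a term of size at most $\sum_{i<t}|v_i|$. By Lemma A.2 and Azuma's inequality, $D_t^{(g)}=O(t^{0.7})$ a.s. In particular $M_t^{(g)}\to\mu_g$. By (10),

$$|t(M_t-\mu)-D_t|\le\sum_g|D_t^{(g)}|\,\big|t/N_t^{(g)}-1/\alpha_g\big|=O(t^{0.3})\qquad\text{a.s.}$$

This error is negligible, so the limit superior in (2) is at most $(3K)^{-2/3}$. The cost follows from $v_t\to0$, as in Proposition 6.

*Lower bound.* Take $a$, $\gamma$ and $\varepsilon=(a\ln\tau/\tau)^{2/3}$ as in the proof of Theorem 5. Take $\theta,\rho_1,T,w,n,\pi$ as in the proof of Theorem 1, with the present $\sigma^2$ and $B$. Then (4) holds for large $\tau$.

For a small constant $\eta>0$, call a time $s$ *calm* if both groups have appeared and

$$|M_s^{(g)}-\mu_g|\le\eta,\qquad|p_{s+1}^{(g)}-\mu_g|\le\eta\qquad(g=1,2).$$

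This is an $\mathcal F_s$-measurable condition. The variables $\mathbf 1[G_i=g]Z_i-\alpha_gp_i^{(g)}$ are bounded martingale differences, so the Cesàro means of $p_i^{(g)}$ converge to $\mu_g$ a.s. By Hardy's theorem, a.s. all large times are calm.

Consider one of the $n$ windows, from $s$ to $t=s+T$. Put $I_i=I_i(M_s^{(1)},M_s^{(2)})$ for $s<i\le t$. Suppose $s$ is calm, $\eta$ is small and $\tau$ is large. Within the window each bias moves by at most $w\le\eta$, so these variables satisfy the hypotheses of Lemma A.1. Hence the event

$$\Gamma_s=\Big\{\Big|t(M_s-\mu)+\sum_{s<i\le t}I_i\Big|>\tfrac32Tw\Big\}$$

has probability at least $\pi$ given $\mathcal F_s$.

Let $\Omega_\tau$ be the event that every $t\ge\tau$ is calm, satisfies (10), and has $|M_t-\mu|\le(a\ln t/t)^{2/3}$. We have the identity

$$N_t^{(g)}\big(M_t^{(g)}-M_s^{(g)}\big)=\sum_{s<i\le t}\mathbf 1[G_i=g]\big(Z_i-M_s^{(g)}\big).$$

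On $\Omega_\tau$, for large $\tau$, it gives

$$\Big|t(M_s-\mu)+\sum_{s<i\le t}I_i\Big|\le t|M_t-\mu|+T\tau^{-0.4}\le(1+\theta)\,t\varepsilon,$$

because $T=\tau^{2/3+o(1)}$ and $\tau\varepsilon=\tau^{1/3+o(1)}$.

So on $\Omega_\tau$ every window starts at a calm time and, by (4), no $\Gamma_s$ occurs. Thus $\mathbb P(\Omega_\tau)\le(1-\pi)^n$, which tends to $0$ as in (9). The events $\Omega_\tau$ increase with $\tau$, so they are all null. Calmness and (10) hold eventually a.s., so a.s. $|M_t-\mu|>(a\ln t/t)^{2/3}$ for infinitely many $t$. Letting $a\uparrow1/(3K)$ along a sequence proves (2). ∎
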